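# Tight Limits of Rounding for Multiple Granularity Control of Cloudlets on a Line

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jiao, Pu, Wang, Lin, and Li round fractional cloudlet decisions while leaving almost no capacity idle, but their bounds on delay and switching cost are much weaker. We determine how far these bounds can be improved for identical cloudlets on a line. Our example is a workload that rises uniformly from one quarter to three quarters of capacity. Let a vanishing fraction $\varepsilon$ of a sufficiently long line be idle, and allow $\varepsilon^{-\gamma}$ toggles per cloudlet, where $\gamma>0$ and $1/\gamma$ is not an integer. We prove that the least average traffic per link, which measures delay, tends to exactly $\mathsf E|U_1+\dots+U_L|$. Here $L=\lceil1/\gamma\rceil$ and the $U_i$ are independent and uniform on $[-\frac12,\frac12]$. The lower bound holds even offline, and an online rounding algorithm attains this value on arbitrary fractional inputs with bounded variation per cloudlet. We also obtain the exact first-order integrality gap of the example when operational cost dominates.**

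## I. Introduction

Operating cloudlets involves three costs: running the equipment, switching it on, and carrying requests to it. Jiao et al. [1] control cloudlets and their servers jointly by computing a fractional solution online and rounding it in every time slot. For identical cloudlets at a fixed price, their pairwise rounding multiplies the cloudlet operational cost by at most $1+\kappa$, where $\kappa$ is the capacity of one cloudlet divided by the smallest total workload [1, Lemma 3]. However, their delay bound grows with the network diameter, and their switching bound charges for restarting every active cloudlet in every slot [1, Theorem 2].

It is natural to seek a rounding that keeps the first guarantee, moves requests a constant distance on average, and multiplies the switching cost by a constant. We show that none exists, even with identical hardware, constant prices, and full knowledge of the future.

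Our example places $n$ cloudlets on a line, as along a metro route, and raises all their workloads at the same steady rate. The fractional optimum serves everything locally and never switches anything off. For integral schedules, let $\varepsilon$ be the idle fraction of capacity and $\beta$ the number of toggles per cloudlet. Define

$$S_L=U_1+\dots+U_L,\qquad h_L=\mathsf E|S_L|,$$

where the $U_i$ are independent and uniform on $[-\frac12,\frac12]$. Then $h_1=\frac14$, $h_2=\frac13$, $h_3=\frac{13}{32}$, and $h_L\sim\sqrt{L/(6\pi)}$. As $\varepsilon\to0$, for sufficiently long lines and horizons, we prove the following.

- For $\beta=\varepsilon^{-\gamma}$ with $1/\gamma$ non-integral, the optimal average link traffic tends to $h_{\lceil1/\gamma\rceil}$. It is a step function of $\gamma$.
- For $\ln^2(1/\varepsilon)\le\beta\le1/\varepsilon$, it is $\Theta\big(\sqrt{\ln(1/\varepsilon)/\ln\beta}\big)$. The lower bound extends down to $\beta=2$.
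- If each link can carry the work of at most $K>\frac12$ cloudlets, with $2K$ non-integral, then $\Theta_K(\varepsilon^{-1/\lfloor2K\rfloor})$ toggles per cloudlet are necessary and sufficient.

In particular, a rounding that satisfies [1, Lemma 3] and has bounded average delay must multiply the switching cost by $n^{\Omega(1)}$. Our upper bounds come from a single online algorithm, which also extends to rounding both granularities together.

These results concern rounding that nearly preserves operational cost. They do not give an unbounded ratio for the sum of all costs, since keeping everything on is a constant-factor solution to our example.

## II. Models and Problem Formulation

### A. System Models

**Cloudlets and Delay.** There are sites $1,\dots,n$ and slots $1,\dots,T$. Each site has an access point and a cloudlet of $C$ identical servers. Workload is measured in multiples of one cloudlet's capacity, and the unit delay is $d_{ij}=\eta|i-j|$.

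**Workload.** The *ramp* is

$$\lambda_{jt}=\frac14+\frac{t}{2T},\qquad T\ge n^2\text{ a power of two}.$$

The request counts are integral, as [1] requires, if a server handles a multiple of $4T$ requests per slot.

### B. Problem Formulation

With constant prices, the problem of [1] becomes

$$\begin{aligned}
\min\ \ &\sum_{i,j,t}d_{ij}x_{ijt}+\sum_{i,t}\Big(p^sy_{it}+p^bz_{it}+c^s(y_{it}-y_{i,t-1})^++c^b(z_{it}-z_{i,t-1})^+\Big)\\
\text{s.t.}\ \ &\sum_ix_{ijt}\ge\lambda_{jt},\qquad C\sum_jx_{ijt}\le y_{it}\le Cz_{it},\\
&x_{ijt}\ge0,\qquad y_{it}\in\mathbb Z,\qquad z_{it}\in\{0,1\}.
\end{aligned}\tag{1}$$

Everything is off at time $0$. The relaxation allows real $y_{it}$ and $z_{it}\in[0,1]$.

**Schedules.** To treat both granularities, let a *unit* be either a cloudlet or a server, and let $u_{jt}\ge0$ be loads measured in units. A *schedule* consists of integers $N_{jt}\ge0$, with $N_{j0}=0$, and an assignment of all load under which site $j$ receives at most $N_{jt}$.

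Let $f_{jt}$ be the net flow from site $j$ to site $j+1$, with $f_{0t}=f_{nt}=0$. Let $w_{jt}\ge0$ be the unused active capacity. Flow conservation gives

$$f_{jt}-f_{j-1,t}=u_{jt}-N_{jt}+w_{jt}.\tag{2}$$

**Performance Measures.** For an even convex function $\varphi$ with $\varphi(0)=0$, define

$$\mathrm{Idle}=\frac1{nT}\sum_{j,t}w_{jt},\qquad \mathrm{Sw}=\frac1n\sum_{j,t}|N_{jt}-N_{j,t-1}|,\qquad \mathrm{Del}_\varphi=\frac1{nT}\sum_{j,t}\varphi(f_{jt}).$$

We write $\mathrm{Del}$ when $\varphi(x)=|x|$. The load travels a total distance of at least $nT\cdot\mathrm{Del}$, and decomposing $f$ into paths gives an assignment with equality. For randomized schedules, these symbols denote expectations.

## III. Algorithm Design

### A. Challenges and Idea

**Algorithmic Challenges.** Rounding the prefix sums of the load keeps every flow below one unit, but a small change in load can then toggle many sites. Rounding only the changes toggles few sites, but the errors accumulate. The accumulated result may also be negative or exceed a site's capacity.

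**Algorithmic Idea.** We split the load's history into $L$ layers that change at geometrically different rates, as in [2]. Each layer is rounded by systematic sampling [3] with its own random offset, and contributes one uniform error to each flow. We restore the capacity constraints by sandpile toppling [4], which increases no convex measure of the errors. Section IV shows that the $L$ uniform errors are unavoidable.

### B. Proposed Algorithms

**Notations.** The input is $u_{jt}\in[0,C_j]$, with positive integers $C_j$ and $u_{j0}=0$. It is fixed in advance and revealed slot by slot. We use $C_j=1$ for cloudlets and $C_j=C$ for servers. The parameters are an integer $L\ge1$, a tolerance $\zeta\in(0,1]$, and $\varepsilon\in[8L/n,1]$.

Put $m_0=\lceil8L/\varepsilon\rceil$. Partition the line into blocks of $m_0$ to $2m_0-1$ consecutive sites, and treat the blocks separately. In a block with sites $1,\dots,m$, let $b=\lceil(m/\zeta)^{1/L}\rceil$. Draw independent uniform offsets $\theta_0,\dots,\theta_{L-1}\in[0,1)$ once.

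Let $\xi(\cdot)$ be the polygonal path through the block's load vectors $u_0,u_1,\dots$, parameterized by $\ell_1$ length. Let $\Lambda_t$ be its length up to $u_t$.

**Algorithm 1: Layered rounding of a block, $\forall t$**

1. Set $v_s=\zeta b^s\lfloor\Lambda_t/(\zeta b^s)\rfloor$ for $0\le s<L$, and $v_L=0$.
2. Set $D^s=\xi(v_s)-\xi(v_{s+1})$ and $F^s_j=\sum_{i\le j}D^s_i$.
3. Set $W^s_j=\lfloor F^s_j+\theta_s\rfloor-\lfloor F^s_{j-1}+\theta_s\rfloor$ and $W=\sum_{s<L}W^s$.
4. Repair $W$ by Algorithm 2.
5. Add the $2L$ leftmost inactive units, and then the $2L$ rightmost inactive units, stopping if none remain. Output the result as $N_t$.
6. Route the load by the maximum flow in the proof of Theorem 2.

**Algorithm 2: Capacity repair**

1. While some $W_j>C_j$, subtract $2$ from $W_j$ and add $1$ to each neighbor.
2. While some $W_j<0$, add $2$ to $W_j$ and subtract $1$ from each neighbor.

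Changes outside the block are discarded. We call each iteration a *toppling*.

## IV. Performance Analysis

For the ramp, with $\mathrm{Idle}\le\varepsilon$, $\mathrm{Sw}\le\varepsilon^{-\gamma}$, and $L-1<1/\gamma<L$, we establish the chain

$$h_L-o(1)\ \le\ \mathrm{Del}(\text{best offline schedule})\ \le\ \mathrm{Del}(\text{Algorithm 1})\ \le\ h_L+o(1).$$

We prove the lower bound first, then the upper bound, and then derive the consequences for (1).

### A. Lower Bound

We average each link's flow over successively shorter periods. Each refinement turns out to be nearly uniform modulo one, and therefore spreads the flow almost as much as adding an independent uniform variable would.

For a finitely supported real random variable $X$, define

$$\Delta(X)=\sup_g\Big|\mathsf Eg(X)-\int_0^1g\Big|,$$

where $g$ ranges over the $1$-periodic, $1$-Lipschitz functions. Clearly $\Delta(X)\le\frac12$, and

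$$\Delta(X)\le\Delta(X')+\mathsf E\,\mathrm{dist}(X-X',\mathbb Z).\tag{3}$$

For a convex Lipschitz function $\psi$ with right derivative $\psi'$, put $\omega(\psi)=\sup_x(\psi'(x+1)-\psi'(x))$.

**Lemma 1.** *If $\mu=\mathsf EX$, then $\mathsf E\psi(X)\ge\mathsf E\psi(\mu+U_1)-\omega(\psi)\Delta(X)$.*

*Proof.* Let $\ell$ be the affine function that agrees with $\psi$ at $\mu\pm\frac12$. Let $g$ be the periodic extension of $\psi-\ell$ from $[\mu-\frac12,\mu+\frac12]$. Then $g$ is nonpositive and $\omega(\psi)$-Lipschitz. Outside this interval $\psi-\ell\ge0$, so $\psi\ge\ell+g$ everywhere. Hence

$$\mathsf E\psi(X)\ge\ell(\mu)+\int_0^1g-\omega(\psi)\Delta(X).$$

The first two terms sum to $\mathsf E\psi(\mu+U_1)$. □

**Choosing the Time Scales.** For the rest of this subsection, let

$$u_{jt}=a_j+\frac t{2T},\qquad a_j\ge0,\qquad T\ge n^2\text{ a power of two}.\tag{4}$$

The base loads $a_j$ are arbitrary, so (4) also covers a rise of half a server inside very large cloudlets. Fix an integer $L\ge1$ and a schedule satisfying

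$$\mathrm{Idle}\le\varepsilon,\quad\mathrm{Sw}\le\beta,\quad\varepsilon\ge\frac1n,\quad\beta\ge1,\quad\delta:=(\varepsilon\beta^{L-1})^{1/(3L)}\le\frac14.\tag{5}$$

Choose powers of two

$$A\in\Big[\frac1{8\delta^2},\frac1{4\delta^2}\Big),\qquad B\in\Big[\frac{A\beta}\delta,\frac{2A\beta}\delta\Big).$$

Then $A$ divides $B$, and $B\le\beta/\delta^3$. Consequently $\varepsilon B^{L-1}\le\delta^3$ and $B^L\le\beta/\varepsilon$.

If $L\ge2$, then $\beta\le1/\varepsilon$, so $B^L\le n^2\le T$. If $L=1$ and $B>T$, replace $B$ by $T$. In that case $A$ still divides $B$, because $A\le\delta^{-3}\le n$. Thus $B^L$ always divides $T$.

For $0\le s\le L$, divide the horizon into $B^s$ equal *epochs of level $s$*. A bar denotes a time average, as in $\bar f_j(I)$. For an epoch $P$ with children $I_0,\dots,I_{B-1}$ in time order, let $X_{j,P}=\bar f_j(I_k)$, with $k$ uniform. Its mean is $\bar f_j(P)$.

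**Lemma 2.** *For $1\le s\le L$, the average of $\Delta(X_{j,P})$ over all sites $j$ and all epochs $P$ of level $s-1$ is at most $3\delta$. For a randomized schedule, this holds in expectation.*

*Proof.* **Step 1: Removing the schedule modulo one.**

Put $\rho=2B^{s-1}$, so that $A\rho\varepsilon\le2A\delta^3\le\delta/2$. Divide the line into windows of $A\rho$ consecutive sites. The leftover sites form a fraction at most $A\rho/n\le\delta/2$, and contribute at most $\delta/4$ to the average.

Write each site of a window $J$ as $j=j_0+r\rho$, where $j_0$ is one of the window's first $\rho$ sites and $0\le r<A$. Sum (2) over $j_0<i\le j$ and average over $I_k$. Consecutive children are $T/B^s$ slots apart, so

$$\bar f_j(I_k)=\underbrace{\bar f_{j_0}(I_k)+\frac{rk}B+c_{j,P}}_{X'_{j,P}}-\sum_{j_0<i\le j}\bar N_i(I_k)+\sum_{j_0<i\le j}\bar w_i(I_k),$$

where $c_{j,P}$ does not depend on $k$.

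Let $\sigma(J,I)$ count the toggles in $J$ between consecutive slots of $I$. If $\sigma(J,I_k)=0$, the first sum is an integer. Therefore

$$\mathrm{dist}(X_{j,P}-X'_{j,P},\mathbb Z)\le\tfrac12\sigma(J,I_k)+\sum_{i\in J}\bar w_i(I_k).$$

Sum over the sites in windows, over $P$, and over $k$, and divide by $nB^s$. Each pair $(J,I_k)$ occurs $A\rho$ times. The result, in expectation if the schedule is randomized, is at most

$$\frac{A\rho}{nB^s}\Big(\frac{\beta n}2+\varepsilon nB^s\Big)=\frac{A\beta}B+A\rho\varepsilon\le\frac{3\delta}2.\tag{6}$$

If $B$ was replaced by $T$, each child is a single slot. Then $\sigma=0$, so the term $A\beta/B$ is absent and the bound still holds.

**Step 2: Showing that the remainder is nearly uniform.**

Fix the schedule, $j_0$, and $P$. Write $e(x)=e^{2\pi\mathrm ix}$ and $\chi_r(q)=\mathsf E_k\,e(qX'_{j_0+r\rho,P})$. A $1$-periodic, $1$-Lipschitz function $g$ has an absolutely convergent Fourier series with $\sum_q(2\pi q)^2|\hat g(q)|^2\le1$. By Cauchy–Schwarz,

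$$\Delta(X'_{j_0+r\rho,P})^2\le\sum_{q\ne0}\frac{|\chi_r(q)|^2}{(2\pi q)^2}.\tag{7}$$

Write $k=k_0+k_1B/A$, with $0\le k_0<B/A$ and $0\le k_1<A$. Conditioned on $k_0$, the expectation defining $\chi_r(q)$ has modulus

$$\Big|\frac1A\sum_{k_1}\alpha_{k_1}e(qrk_1/A)\Big|,\qquad\alpha_{k_1}=e\big(q\bar f_{j_0}(I_k)\big).$$

The $\alpha_{k_1}$ have modulus one and do not depend on $r$. Square this expression and average over $r$. Only pairs with $A\mid q(k_1-k_1')$ survive, and there are $A\gcd(q,A)$ of them. Averaging over $k_0$ and using convexity gives

$$\mathsf E_r|\chi_r(q)|^2\le\frac{\gcd(q,A)}A.$$

Since $A$ is a power of two,

$$\sum_{q\ge1}\frac{\gcd(q,A)}{q^2}\le\sum_{i\ge0}2^{-i}\sum_{q\ge1\text{ odd}}\frac1{q^2}=\frac{\pi^2}4.$$

So (7) gives $\mathsf E_r\Delta(X')^2\le1/(8A)\le\delta^2$, and hence $\mathsf E_r\Delta(X')\le\delta$. By (3) and (6), the total is at most $\delta+\frac32\delta+\frac14\delta\le3\delta$. □

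**Theorem 1.** *Assume (4) and (5). Let $\varphi$ be even, convex, and Lipschitz, with $\varphi(0)=0$. Put $\varphi_k(x)=\mathsf E\varphi(x+S_k)$, where $S_0=0$. Then*

$$\mathrm{Del}_\varphi\ \ge\ \mathsf E\varphi(S_L)-3\delta\sum_{k=0}^{L-1}\omega(\varphi_k).$$

*In particular, $\mathrm{Del}\ge(1-c_0\delta)h_L$ for an absolute constant $c_0$.*

*Proof.* Let $\Phi_s$ be the average of $\varphi_{L-s}(\bar f_j(I))$ over all sites, all level-$s$ epochs, and any randomness in the schedule. We have

$$\mathrm{Del}_\varphi\ge\Phi_L,\tag{8a}$$

$$\Phi_s\ge\Phi_{s-1}-3\delta\,\omega(\varphi_{L-s})\quad(1\le s\le L),\tag{8b}$$

$$\Phi_0\ge\varphi_L(0)=\mathsf E\varphi(S_L).\tag{8c}$$

(8a) is Jensen's inequality. For (8b), apply Lemma 1 to each $X_{j,P}$ with $\psi=\varphi_{L-s}$, and then apply Lemma 2. (8c) holds because $\varphi_L$ is even and convex. Together they give the first claim.

For $\varphi(x)=|x|$, the quantity $\omega(\varphi_k)$ is twice the largest probability that $S_k$ lies in a half-open unit interval. By the Berry–Esseen theorem, this is $O(1/\sqrt{k+1})$. The sum is therefore $O(\sqrt L)=O(h_L)$. □

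**Consequence for [1].** On the ramp, with positive prices and switching costs, the regularized step of [1] returns $z=\lambda$ and $y=C\lambda$. Indeed, by induction on $t$, its objective apart from delay is symmetric, strictly convex, and increasing above the previous solution. This point minimizes that part and has zero delay.

Since $\kappa\le4/n$, any rounding of this solution that satisfies [1, Lemma 3] has $\mathrm{Idle}\le3/n$. Theorem 1 then shows, for fixed $L\ge2$ and $h<h_L$, that

$$\mathrm{Del}\le h\quad\Longrightarrow\quad\mathrm{Sw}=\Omega\big(n^{1/(L-1)}\big).$$

The fractional solution switches on only $\frac34$ of a cloudlet per site.

### B. Matching Online Rounding

**Lemma 3.** *Algorithm 2 terminates with $0\le W_j\le C_j$ for all $j$. Its output is independent of the toppling order and is a $9$-Lipschitz function of its integer input in the $\ell_1$ norm.*

*Proof.* Consider the first loop. We use the standard least-action argument for sandpiles. Suppose that toppling each site $j$ exactly $\tau_j\ge0$ times, whether or not it is overfull, leaves all sites within capacity. The choice $\tau_j=Mj(m+1-j)$ does so for a large integer $M$, since it lowers every entry by $2M$.

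No execution topples a site $j$ more than $\tau_j$ times. Just before the first violation, $j$ would have toppled $\tau_j$ times and its neighbors at most $\tau_{j\pm1}$ times, so $j$ would not be overfull. The loop thus terminates. Applying this bound to two complete executions shows that their counts agree.

Now add one unit to the input at site $k$. All previous topplings remain allowed, so we may add the unit to the previous output instead. If site $k$ was below capacity, nothing topples.

Otherwise, let $l<k<r$ be the nearest sites below capacity, using $0$ or $m+1$ if there is none. Topple $l+1,\dots,r-1$ once each, outward from $k$. This moves one unit from $l+1$ to $l$ and one from $r-1$ to $r$. If $k$ is still overfull, repeat with $l+1$ and $r-1$ in place of $l$ and $r$. After $q=\min\{k-l,r-k\}$ rounds, no site is overfull, and the output has changed by

$$\mathbf e_k+\mathbf e_l+\mathbf e_r-\mathbf e_{l+q}-\mathbf e_{r-q},$$

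where $\mathbf e_j$ is the $j$th unit vector and $\mathbf e_0=\mathbf e_{m+1}=0$. One negative term cancels $\mathbf e_k$, so the first loop is $3$-Lipschitz.

The second loop is the first loop applied to $(C_j-W_j)_j$. It raises entries only to values at most $1\le C_j$, so it preserves the upper bounds. □

Write

$$V(u)=\frac1n\sum_{j,t}|u_{jt}-u_{j,t-1}|,\qquad\Gamma=c_1L(\varepsilon\zeta)^{-1/L},$$

where $c_1$ is a sufficiently large absolute constant. For a set $J$ of sites, $u(J)$ denotes the sum over $J$ in the current slot.

**Theorem 2.** *For all inputs and parameters as in Section III-B, Algorithm 1 produces a schedule with $0\le N_{jt}\le C_j$. In every slot and for every choice of offsets,*

$$\sum_jN_{jt}\le\sum_ju_{jt}+\varepsilon n,\qquad|f_{jt}|\le\frac L2+\zeta.$$

*Moreover, for every even convex $\varphi$ with $\varphi(0)=0$,*

$$\mathrm{Sw}\le\Gamma V(u)+\varepsilon,\qquad\mathrm{Del}_\varphi\le(1+\varepsilon)\,\mathsf E\varphi(S_L+\zeta).$$

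*Proof.* **Step 1: Bounding the errors.**

Fix a block and a slot. With $\{\cdot\}$ denoting the fractional part, define for $0\le j\le m$

$$G_j=\sum_{s<L}\Big(\{F_j^s+\theta_s\}-\frac12\Big)+\sum_{i\le j}\big(u_{it}-\xi_i(v_0)\big).$$

The first sum is distributed as $S_L$. The second is deterministic and has absolute value at most $\zeta$. Since $x\mapsto\mathsf E\varphi(S_L+x)$ is even and convex,

$$\max_j|G_j|\le\frac L2+\zeta\le2L,\qquad\mathsf E\sum_{j=0}^m\varphi(G_j)\le(m+1)\,\mathsf E\varphi(S_L+\zeta).\tag{9}$$

Since $\sum_sD^s=\xi(v_0)$, we also have

$$G_j-G_{j-1}=u_{jt}-W_j.\tag{10}$$

When site $j$ topples in the first loop, maintain (10) by decreasing $G_{j-1}$ and increasing $G_j$ by one. Beforehand, $G_{j-1}-G_j=W_j-u_{jt}\ge1$. The two new values therefore lie between the old ones and have the same sum. Neither $\max_j|G_j|$ nor $\sum_j\varphi(G_j)$ increases. The second loop is symmetric, so (9) and (10) hold after the repair.

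Line 5 adds at most $4L$ units. Thus every interval $J$ of the block satisfies

$$|N(J)-u(J)|\le8L.\tag{11}$$

As $8L\le\varepsilon m$, this proves the bound on the number of active units.

**Step 2: Routing the load.**

Give each link $(j,j+1)$ inside the block capacity $|G_j|$. By the max-flow min-cut theorem, the load can be served within the block if every interval $J$ satisfies

$$u(J)\le N(J)+\text{capacity of the block's links leaving }J.\tag{12}$$

This is immediate if all units in $J$ are active. Otherwise, for $J=[i,j]$, (10) gives $u(J)\le W(J)+|G_{i-1}|+|G_j|$.

If $i>1$, then $|G_{i-1}|$ is the capacity of a link leaving $J$. If $i=1$, then the first pass of Line 5 added $2L\ge|G_0|$ units inside $J$, since $J$ still has an inactive unit. The second pass handles the right end in the same way.

So (12) holds, and there is a routing with $|f_{jt}|\le|G_j|$ and no flow between blocks. The delay bounds follow from (9) and $m+1\le(1+\varepsilon)m$.

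**Step 3: Bounding the switching.**

Before the repair, $W=\xi(v_0)+\sum_s(W^s-D^s)$. The first term has total variation at most $\Lambda_T$.

We have $\mathsf E|W_j^s|=|D_j^s|$ and $|W_j^s-D_j^s|\le1$. For $s<L-1$, use the first fact and $\|D^s\|_1\le\zeta b^{s+1}$. For $s=L-1$, use the second fact and $m\le\zeta b^L$. In both cases,

$$\mathsf E\|W^s-D^s\|_1\le2\zeta b^{s+1}.$$

Since $v_s$ determines $v_{s+1}$, layer $s$ changes only when $v_s$ does. This happens at most $\Lambda_T/(\zeta b^s)$ times, at slots independent of the offsets. The expected total variation of $W$ is therefore at most $(1+4Lb)\Lambda_T$.

Each pass of Line 5 is coordinatewise monotone, and one extra input unit raises its output total by at most one. It is thus $1$-Lipschitz. By Lemma 3, the block has at most $9(1+4Lb)\Lambda_T+4L$ toggles in expectation. The last term accounts for starting with everything off.

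Finally, $m\le17L/\varepsilon$ gives $b\le34(\varepsilon\zeta)^{-1/L}$. Summing over the blocks proves the claim. □

**Corollary 1 (both granularities).** *With the same parameters, any feasible solution $(x,y,z)$ of the relaxation of (1), for any workload, can be rounded online to a feasible integral solution such that:*

1. *each slot uses at most $\varepsilon n$ extra cloudlets and $\varepsilon n$ extra servers;*
2. *the expected toggles per site are at most $\Gamma V(z)+\varepsilon$ for cloudlets and $2(\Gamma V(y)+\varepsilon)+2C(\Gamma V(z)+\varepsilon)$ for servers;*
3. *the expected extra distance per site and slot is at most $(1+\varepsilon)(h_L+\zeta)+24L/C$.*

*Proof.* Round $z$ to $\hat z$, with flows $f$, and separately round $y$ to $N$. In each block, match the servers of $N$ to the $C\hat z_j$ server positions at each site $j$. Use a maximum matching of least total length, with ties broken by a fixed generic perturbation. Activate the matched positions, and let $N'\le N$ count the matched servers by their original sites.

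Both sides have size at least the block's total of $y$, so the matching does too. By (11), at most $8L$ servers are unmatched. Claim 1 follows from Theorem 2.

Inserting or deleting one vertex changes the optimal matching along a single alternating path. Any other component of the symmetric difference could be exchanged to improve one of the two matchings. Each such change therefore toggles at most two positions, which proves Claim 2.

By (11), every interval $J$ satisfies

$$y(J)\le N'(J)+16L,\qquad N'(J)\le Cz(J)+8L.$$

By the criterion (12), $y$ can be routed into $N'$ with link capacities $16L$. Likewise, $N'$ can be routed into $C\hat z$ with link capacities $C|f_{jt}|+8L$. By integrality of the transportation polytope, our matching is no longer than the second routing. Forward the load assigned by $x$ along the first routing and then along the matching. Dividing by $C$ converts server units to cloudlet units and gives Claim 3. □

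### C. Exact Trade-off and Integrality Gap

**Corollary 2.** *Consider cloudlet schedules for the ramp with $\mathrm{Idle}\le\varepsilon$, where $\varepsilon\to0$ and $n\ge\varepsilon^{-2}$. The following hold both for offline and for online randomized schedules.*

1. *Fix $\gamma>0$ with $1/\gamma\notin\mathbb Z$. Subject to $\mathrm{Sw}\le\varepsilon^{-\gamma}$, the optimal $\mathrm{Del}$ tends to $h_{\lceil1/\gamma\rceil}$.*
2. *Subject to $\mathrm{Sw}\le\beta$, where $2\le\beta\le1/\varepsilon$, the optimal $\mathrm{Del}$ is $\Omega\big(\sqrt{\ln(1/\varepsilon)/\ln\beta}\big)$. This order is attained when $\beta\ge\ln^2(1/\varepsilon)$.*
3. *Fix $K>\frac12$ with $2K\notin\mathbb Z$. Subject to $|f_{jt}|\le K$ for all $j,t$, the optimal $\mathrm{Sw}$ is $\Theta_K(\varepsilon^{-1/\lfloor2K\rfloor})$.*

*Proof.* Note that $V(\lambda)=\frac34$.

For Claim 1, take $L=\lceil1/\gamma\rceil$. In Theorem 1, $\delta^{3L}=\varepsilon^{1-\gamma(L-1)}\to0$. In Theorem 2, the choice $\zeta=1/\ln(1/\varepsilon)$ gives $\Gamma=o(\varepsilon^{-\gamma})$.

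For Claim 2, let $\delta_0=\min\{\frac14,\frac1{2c_0}\}$ and take

$$L=\max\Big\{1,\Big\lfloor\frac{\ln(1/\varepsilon)}{\ln(\beta/\delta_0^3)}\Big\rfloor\Big\}.$$

For small $\varepsilon$ we have $\delta\le\delta_0$, so Theorem 1 gives $\mathrm{Del}\ge h_L/2$. For the upper bound, take $\zeta=1$ and $L=\lceil4\ln(1/\varepsilon)/\ln\beta\rceil$. Then $\Gamma=O(\beta^{3/4})$ and $\mathrm{Del}=O(\sqrt L)$.

For Claim 3, the upper bound is Theorem 2 with $L=\lfloor2K\rfloor$ and $\zeta=K-L/2$. For the lower bound, take $L=\lfloor2K\rfloor+1$, $\beta=\max\{1,\mathrm{Sw}\}$, and $\varphi(x)=(|x|-K)^+$. Then $\mathrm{Del}_\varphi=0<\mathsf E\varphi(S_L)$. Theorem 1 forces $\varepsilon\beta^{L-1}$ to be at least a positive constant depending only on $K$. □

**Theorem 3.** *Fix $\gamma>0$ with $1/\gamma\notin\mathbb Z$, and let $L=\lceil1/\gamma\rceil$. Consider (1) on the ramp, with $n\ge\eta^{-2}$ and*

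$$p^b=Cp^s=\tfrac12,\qquad c^b=Cc^s=\tfrac12T\eta^{1+\gamma}.$$

*As $\eta\to0$, the ratio of the integral optimum to the fractional optimum is*

$$1+(2h_L+o(1))\,\eta.$$

*An online algorithm attains this ratio to the fractional optimum in expectation.*

*Proof.* Let $Q=\sum_{j,t}\lambda_{jt}=(\frac12+o(1))nT$. Every feasible solution has operational cost at least $Q$. The solution $z=\lambda$, $y=C\lambda$ costs $Q+\frac34nT\eta^{1+\gamma}$. So the fractional optimum is $Q+o(\eta nT)$.

In an integral solution, we may assume that no excess workload is assigned, so $z$ defines a cloudlet schedule. At least half of its toggles switch a cloudlet on. Its cost is therefore at least

$$Q+nT\Big(\tfrac12\mathrm{Idle}+\tfrac14\eta^{1+\gamma}\,\mathrm{Sw}+\eta\,\mathrm{Del}\Big).$$

If this is at most $Q+h_L\eta nT$, then $\mathrm{Idle}\le2h_L\eta$ and $\mathrm{Sw}\le4h_L\eta^{-\gamma}$. Since $\gamma(L-1)<1$, Theorem 1 then gives $\mathrm{Del}\ge h_L-o(1)$. In either case, the cost is at least $Q+(h_L-o(1))\eta nT$.

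Conversely, run Algorithm 1 on $\lambda$ with $\zeta=1/\ln(1/\eta)$ and $\varepsilon=\eta\zeta$. Activate all servers in each active cloudlet. By Theorem 2, the expected cost is at most

$$Q+nT\Big(\varepsilon+\eta^{1+\gamma}(\Gamma+\varepsilon)+\eta(1+\varepsilon)(h_L+\zeta)\Big).$$

Since $1/L<\gamma$, this equals $Q+(h_L+o(1))\eta nT$. □

Here $\kappa=O(\eta^2)$, so the excess in the gap is of larger order than the cost of the one cloudlet that pairwise rounding rounds up.

## V. Related Work

Server right-sizing was studied by Lin et al. [5], and Albers and Quedenfeld [6] proved deterministic lower bounds for heterogeneous servers. Jiao et al. [1] introduced the two-granularity model used here. Bansal, Buchbinder, and Naor [7] round fractional paging solutions online, respecting the total capacity and losing a constant factor in switching cost. Doron-Arad and Naor [8] proved an $\Omega(\sqrt m)$ randomized lower bound for online set cover with $m$ sets.

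The rounding in [7] has no distances to respect, and the lower bounds in [6], [8] rely on an unknown future. Our obstruction holds offline and comes from requiring small idle capacity, switching, and distance together.

The closest mathematical work concerns irregularities of distribution. A schedule that never switches off defines a planar set of (site, activation time) points, and on the ramp its flow is essentially that set's discrepancy function. For $n$ points, Roth [9] and Halász [10] proved $\Omega(\sqrt{\log n})$ bounds in $L_2$ and $L_1$, and Schmidt [11] proved $\Omega(\log n)$ in $L_\infty$. The constant-$\beta$ case of Corollary 2 is the analogue of Halász's theorem, and we do not claim that order of growth as new. Gupta et al. [12] study discrepancy with recourse for vectors and graph orientations.

In discrepancy terms, we allow up to polynomially many additional points with signed integer weights, and identify the resulting exponents and constants. We know of no earlier such trade-off. Several of our tools are classical. The layering follows Bentley and Saxe [2], and the geometric epochs recall Fredman and Saks [13]. The offsets are Madow's systematic sampling [3], used as subtractive dither. Order independence of toppling is the abelian property of sandpiles [4]. The right side of (7) is, up to normalization, the square of Zinterhof's diaphony [14], and (8b) is a one-sided form of Lindeberg's replacement argument.

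## VI. Conclusion

For identical cloudlets on a line, nearly lossless operational cost is incompatible with having both bounded delay and bounded switching overhead. The optimal trade-off on a uniform ramp is governed by a sum of independent uniform variables, and an online rounding attains it. We leave open the exact delay when $1/\gamma$ is an integer, the best online rounding with switching overhead below $\ln^2(1/\varepsilon)$, and other network topologies.
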